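# Uncomputable Discretization Levels in MILP Restrictions of the Pooling Problem

Claude

*Autonomous unpublished manuscript*

Dey and Gupte restrict the pooling problem to a mixed integer linear program (MILP) by cutting each pool into $\tau$ shares of prescribed sizes and sending each share to a single output. The MILP is within a factor $n$ of the optimum, where $n$ is the number of outputs, and this is tight for each fixed discretization. We ask what can be gained by choosing $\tau$ after seeing the instance. For their asymmetric model and every $n\ge3$, we prove that it is undecidable whether any $\tau$ improves on the factor $n$, and that the first such $\tau$ has no computable bound. This holds on a fixed network with one input per pool, where the pooling problem is a linear program and their uniform model with $\tau=8$ is exact. With one input per pool, the MILP values can also approach the optimum more slowly than any prescribed computable rate, or tend to a noncomputable limit. For the uniform model with $\tau=b^k$ and one input per pool, we obtain a dichotomy. If $b$ is a prime power, the limit is a rational number that can be computed. For every other base, including $b=10$, the negative results hold already with two outputs. If pools may have two inputs, they hold for every base. All results concern exact feasibility, and our instances use many specifications, some with equal lower and upper bounds.

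*Key words:* Pooling Problem, MILP Restrictions, Discretization, Undecidability, Linear Divisibility

## 1. Introduction: Pooling Problem and Refinement of its MILP Based Restrictions

### 1.1. The Pooling Problem

An instance of the pooling problem (Haverly 1978) has inputs $I$, pools $L$, outputs $J$ with $|J|=n$, and arcs in $(I\times L)\cup(L\times J)\cup(I\times J)$. Input $i$ has value $\lambda^i_r$ for specification $r$, and output $j$ accepts values in $[\underline a^j_r,\bar a^j_r]$. All data are rational.

Let $y_{ij}$ and $y_{lj}$ be the flows on arcs entering output $j$, let $v_{ilj}$ be the flow on the path $(i,l,j)$, and let $q_{il}$ be the proportion of input $i$ in pool $l$. The amount of input $i$ that reaches $j$ is $e_{ij}=y_{ij}+\sum_l v_{ilj}$. We maximize a weighted sum of arc flows subject to nonnegativity, finite node and arc capacities, and

$$v_{ilj}=q_{il}y_{lj},\qquad \sum_i q_{il}=1, \tag{1}$$

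$$\underline a^j_r\sum_i e_{ij}\ \le\ \sum_i\lambda^i_re_{ij}\ \le\ \bar a^j_r\sum_i e_{ij}. \tag{2}$$

The optimal value is denoted by $z^*$. The problem is NP-hard (Alfaki and Haugland 2013), also under bounds on the degrees or on the number of specifications (Haugland 2016). If every pool has in-degree one, then (1) is linear and the problem is a linear program (LP). We call such an instance *linear*.

### 1.2. MILP Based Restrictions

Dey and Gupte (2015) fix fractions $\gamma_1,\dots,\gamma_\tau$ that sum to one. The throughput of each pool is divided in these fractions, and binary variables assign each share to one output. They single out two choices.

- The *uniform model* $\mathbb U(\tau)$ has $\tau$ equal shares.
- The *asymmetric model* $\mathbb A(\tau)$ has shares $2^{-1},2^{-2},\dots,2^{-(\tau-1)},2^{-(\tau-1)}$.

They prove that the optimal values $z^{\mathbb U}(\tau)$ and $z^{\mathbb A}(\tau)$ are at least $z^*/n$. For each fixed rational $\gamma$, they give a linear instance that attains this bound.

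These restrictions are effective on large instances (Dey and Gupte 2015, Ceccon and Misener 2022). Related discretizations are refined by adding binary digits (Gupte et al. 2017) or decimal digits (Kolodziej et al. 2013). We study refinement of this kind.

DEFINITION 1 **(Refinement Sequences)**. For $k=0,1,2,\dots$, level $k$ of the *asymmetric sequence* is $\mathbb A(k+1)$, and level $k$ of the *radix-$b$ sequence* is $\mathbb U(b^k)$, where $b\ge2$ is an integer. For the asymmetric sequence we put $b=2$. The optimal value at level $k$ is $z_k$.

A nonnegative vector is *$k$-admissible* if it can be obtained by dividing its sum into the shares of level $k$ and assigning each share to a coordinate. It is *admissible* if it is $k$-admissible for some $k$.

Thus level $k$ consists of the feasible flows in which every outflow vector $(y_{lj})_j$ is $k$-admissible. The shares of level $k+1$ refine those of level $k$, so $z^*/n\le z_0\le z_1\le\dots\le z^*$. Throughout, we write

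$$R=\mathbb Z[1/b],\qquad D=R\cap[0,1].$$

In the radix-$b$ sequence, a nonnegative vector with sum one is $k$-admissible exactly when its entries lie in $b^{-k}\mathbb Z$. For vectors with two entries, the same is true in the asymmetric sequence.

## 2. Overview of Results

### 2.1. Results on the Discretization Level

The tight instance of Dey and Gupte is chosen after the discretization. It leaves open whether a suitable level can be computed from the instance, at least when some level is better than $z^*/n$. Table 1 gives the answer.

**Table 1.** Status of the question "is $z_k>z^*/n$ for some $k$?"

| Sequence | Linear instances | Pools of in-degree at most 2 |
|---|---|---|
| Asymmetric, pool out-degree at most 2 | decidable | undecidable |
| Asymmetric, pool out-degree at most 3 | undecidable | undecidable |
| Radix $b$, a prime power | decidable | undecidable |
| Radix $b$, not a prime power | undecidable | undecidable |

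Section 3 proves the negative entries, on instances where each level has either the worst possible value $z^*/n$ or the exact value $z^*$. It also rules out any computable convergence rate and determines all possible limits of $z_k/z^*$. Irrational optimal solutions play no role, since every instance we construct is solved exactly by a uniform model with a constant number of shares. Section 4 proves the two positive entries.

### 2.2. Relation to Earlier Work

The closest result is the tightness theorem of Dey and Gupte (2015, Theorem 4). Letsios et al. (2020) survey approximation guarantees for pooling. We know of no earlier undecidability result for these restrictions. Jeroslow (1973) proves undecidability for quadratically constrained programs with unbounded integer variables. In the other direction, Abdi et al. (2023) solve LPs with dyadic *variables* in polynomial time. Our restrictions constrain *ratios* of variables.

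The proofs draw on the study of addition and divisibility. The existential theory of these is decidable over $\mathbb Z$ (Bel'tyukov 1976, Lipshitz 1978a) and undecidable once a prime is inverted (Denef 1979, Cerda-Romero and Martínez-Ranero 2017). Those results do not settle our question, because outflow ratios are bounded. Indeed, we show that with bounded quotients one inverted prime is decidable and two are not.

We use the following known ideas.

- Obtaining squares from divisibility and units goes back to Lipshitz (1978b) and Denef (1979).
- Pheidas (1987) used the relation $y=p^sx$ to define multiplication.
- Jones and Matiyasevich (1984) encoded computations through conditions on binary digits.
- Section 4 adapts the increasing systems and local-to-global argument of Lipshitz (1978a); see also Défossez et al. (2024).
- Appendix A uses the height argument of Garcia-Fritz et al. (2023).

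Bhargava and Burungale (2026) recently gave a Diophantine definition of $\mathbb Z$ in $\mathbb Q$. Their theorem could replace most of Appendix A, but we do not rely on it. It does not address the main difficulty for linear instances, which have no multiplication to start from.

## 3. Lower Bounds on the Discretization Level

We consider three settings, each with $n$ and $b$ fixed.

- **(a)** The asymmetric sequence, $n\ge3$, and linear instances with pool out-degree at most three.
- **(b)** The radix-$b$ sequence with $b$ not a prime power, $n\ge2$, and linear instances with pool out-degree two.
- **(c)** The radix-$b$ sequence with any $b\ge2$, $n\ge2$, and pools of in-degree at most two and out-degree two.

With out-degree two, the asymmetric and radix-2 sequences coincide, so (c) covers both. We abbreviate "computably enumerable" to c.e. A real number $\rho$ is *left-c.e.* if the set of rationals below $\rho$ is c.e. Such a number need not be computable.

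THEOREM 1 **(Uncomputable Levels, Rates and Limits)**. *In each setting there is a constant $\tau_0$, equal to $8$ in setting (a), for which the following instances exist. All have $n$ outputs and satisfy $z^*=z^{\mathbb U}(\tau_0)=n$.*

1. *There are instances $\mathcal I_1,\mathcal I_2,\dots$ that differ only in one input specification value, which is $b^{-m}$ in $\mathcal I_m$, with the following property. For $\mathcal I_m$ we have $z_k\in\{1,n\}$ for all $k$, and $z_k=n$ for some $k$ if and only if the $m$-th Turing machine halts.*
2. *For every computable $g:\mathbb N\to\mathbb N$, there is an instance with $z_k\to z^*$ and $z_{g(i)}\le(1-b^{-i})z^*$ for all $i\ge1$.*
3. *For every left-c.e. $\rho\in[1/n,1]$, there is an instance with $z_k\to\rho z^*$.*

The proof has two parts. Proposition 1 converts systems of admissibility constraints into pooling instances. Proposition 2 shows that these systems describe every c.e. subset of $D^m$.

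DEFINITION 2 **(Split Systems)**. A *split system* has finitely many variables in $[0,1]$ and finitely many constraints of the following kinds. All arguments are rational affine functions of the variables.

1. Linear equations and weak linear inequalities.
2. $\operatorname{split}(f,g)$, which requires $(f,g)$ to be admissible, and in particular nonnegative.
3. In setting (a) only: $\operatorname{split}(f,g,h)$, which requires $(f,g,h)$ to be admissible.
4. In setting (c) only: $\operatorname{blend}(f,g;f',g')$, which requires $f,g,f',g'\ge0$, $fg'=gf'$ and $\operatorname{split}(f+f',g+g')$.

A solution is a *$k$-solution* if all the vectors required to be admissible are $k$-admissible. A set is *definable* if it is a coordinate projection of the solution set of a split system.

### 3.1. From Split Systems to Pooling Instances

Specifications relate only flows that enter the same output. We first show that admissibility can force flows at different outputs to be equal.

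Let $\omega$ be the number of distinct primes dividing $b$, and let $\nu_p$ denote the $p$-adic valuation. For $0\ne x\in R$, let $x^\flat$ be the largest positive divisor of the numerator of $x$ that is coprime to $b$. If $x,y\in R$ are nonzero, then $y/x\in R$ exactly when $x^\flat$ divides $y^\flat$.

LEMMA 1. *Let $(\alpha_i,\beta_i)$, $1\le i\le\omega+1$, be pairwise nonproportional pairs of positive integers. There is an integer $\Delta\ge1$ such that, for all coprime positive integers $A,B$,*

$$\max_i\,(\alpha_iA+\beta_iB)^\flat\ \ge\ (A+B)/\Delta .$$

*Proof.* Put $N_i=\alpha_iA+\beta_iB$ and $\Delta=\prod_{i<j}|\alpha_i\beta_j-\alpha_j\beta_i|$. Since $A$ and $B$ are coprime, $\gcd(N_i,N_j)$ divides $\Delta$ for $i\ne j$. Hence, for each prime $p\mid b$, at most one $i$ has $\nu_p(N_i)>\nu_p(\Delta)$. Some $i$ has this property for none of the $\omega$ primes, and then $N_i^\flat\ge N_i/\Delta$. □

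LEMMA 2 **(Equality Test)**. *There is a finite set $T\subset D\cap(0,1)$ such that, if $d,d'>0$ and $(td,(1-t)d')$ is admissible for every $t\in T$, then $d=d'$. For $b=2$ one can take $T=\{1/4,1/2,3/4\}$.*

*Proof.* Start with $\omega+1$ distinct elements $t_i=\alpha_i/(\alpha_i+\beta_i)$ of $D\cap(0,1)$. Admissibility makes $d/d'$ rational, say $A/B$ in lowest terms, and gives $\alpha_iA/(\alpha_iA+\beta_iB)\in R$. Thus $(\alpha_iA+\beta_iB)^\flat$ divides $\gcd(\alpha_iA,\beta_iB)$, which divides $\alpha_i\beta_i$. By Lemma 1, only finitely many pairs $(A,B)$ remain.

For each remaining pair with $A\ne B$, choose a prime $\pi\nmid bAB(A-B)$ and a power $C>\pi$ of $b$. Choose $\alpha\in\{1,\dots,\pi-1\}$ with $\alpha(A-B)+CB\equiv0\pmod\pi$, and add $\alpha/C$ to $T$. The ratio $\alpha A/(\alpha A+(C-\alpha)B)$ has $\pi$ in its reduced denominator, so this pair is excluded.

For $b=2$, the test $t=1/2$ makes $A+B$ a power of two. By symmetry assume $3\nmid B$. The test $t=3/4$ then makes $3A+B$ a power of two. It lies strictly between $A+B$ and $4(A+B)$, so it equals $2(A+B)$, and $A=B$. □

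We fix such a set $T$, using the stated one when $b=2$.

LEMMA 3 **(Admissible Triples)**. *In the asymmetric sequence, a triple $(r_1,r_2,r_3)$ with sum one is admissible if and only if the positive integers have a partition into possibly empty sets $N_1,N_2,N_3$, one of them cofinite, with $r_j=\sum_{i\in N_j}2^{-i}$. In particular, for $x>0$, the triple $(x-2u,u,u)$ is admissible if and only if $u=0$ or $u=2^{-i}x$ for some $i\ge1$.*

*Proof.* For the first statement, write the last share of level $k$ as $\sum_{i>k}2^{-i}$.

For the second, scale to $x=1$ and suppose $u>0$. Let $i$ be the least element of $N_2\cup N_3$, say $i\in N_2$. Then $r_2\ge2^{-i}\ge r_3$, so $u=2^{-i}$. Conversely, take $N_2=\{i\}$ and $N_3=\{i+1,i+2,\dots\}$. The case $u=0$ is immediate. □

PROPOSITION 1. *Let $X\subseteq D$ be definable in one of the three settings. There is an instance in that setting with $z^*=z^{\mathbb U}(\tau_0)=n$ and*

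$$z_k=\max\big(\{1\}\cup\{nx:x\in X_k\}\big), \tag{3}$$

*where $X_0\subseteq X_1\subseteq\cdots$, $\ X_k\subseteq b^{-k}\mathbb Z$ and $\bigcup_kX_k=X$. The constant $\tau_0$ does not depend on $X$, and it is $8$ in setting (a).*

*Proof.* Take a system in variables $x$ whose projection on $x_1$ is $X$, and include the redundant constraint $\operatorname{split}(x_1,1-x_1)$. Introduce a variable $\sigma\in[0,1]$, replace every constant term $c$ in the constraints by $c\sigma$, and add $x_1\le\sigma$. Then add the following constraints, whose constants are left unchanged:

$$\operatorname{split}(2+2\sigma,\,3-\sigma,\,3-\sigma),\quad \operatorname{split}(2,1,1)\qquad\text{in setting (a)}, \tag{4}$$

$$\operatorname{split}\big(t(1+\sigma),\,2(1-t)\big)\quad\forall t\in T\qquad\text{in settings (b), (c)}. \tag{5}$$

Call the resulting system $\Sigma$ and its vector of variables $\xi=(x,\sigma)$.

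By Lemma 3 or Lemma 2, every solution has $\sigma=1$. The solutions of $\Sigma$ are therefore the points $(x,1)$ with $x$ a solution of the original system. Let $X_k$ be the set of values of $x_1$ in $k$-solutions of $\Sigma$. These sets have the stated properties. By (4) or (5), the existence of a $k$-solution also implies $T\subset b^{-k}\mathbb Z$.

Let $P$ be the polytope in the unit cube given by the linear constraints of $\Sigma$ and the nonnegativity of all arguments of its other constraints. Then $0\in P$. The function $\varphi=x_1+1-\sigma$ takes values in $[0,1]$ on $P$, and $\varphi(0)=1$.

We build a network with at most one path from each input $i$ to each output $j$. That path receives an affine *label* $h_{ij}(\xi)$. Every pool has its own private inputs.

- *Direct inputs.* For each of the functions $1,\xi_1,\xi_2,\dots,\varphi$, create an input joined to every output, with that function as its label.
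- *Test pools.* For each ordered pair $(j,j')$ of distinct outputs, each $t\in T$, and each $h\in\{1,1+\xi_1,1+\xi_2,\dots\}$, create a pool with one input. Its label is $th$ towards $j$ and $(1-t)h$ towards $j'$.
- *Split pools.* For each split constraint and each ordered tuple of distinct outputs of the same length, create a pool with one input. Its labels are the arguments of the constraint.
- *Blend pools.* For each constraint $\operatorname{blend}(f,g;f',g')$ and each ordered pair of distinct outputs, create a pool with two inputs. The labels are $(f,g)$ for the first input and $(f',g')$ for the second.

Arcs leaving the direct input labeled $1$ have capacity one. All other capacities are large enough to carry the labels at any point of the unit cube. Arcs leaving the input labeled $\varphi$ have weight one, and all other weights are zero.

By (2), a specification with lower bound zero imposes an arbitrary homogeneous linear inequality on $(e_{ij})_i$. Setting both bounds to zero imposes an equation. Wide bounds make the specification redundant at any other output. We can therefore choose specifications stating exactly that, for each $j$,

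$$e_{ij}=d_j\,h_{ij}(\xi^j)\quad\forall i,\qquad\text{for some }d_j\in[0,1],\ \xi^j\in P. \tag{6}$$

Indeed, $d_j$ and the coordinates of $d_j\xi^j$ are flows on direct arcs. Apart from the capacity $d_j\le1$, condition (6) is a homogeneous linear system in the flows.

The objective is $\sum_jd_j\varphi(\xi^j)\le n$. Constraint (1) adds nothing at a pool with one input. At a blend pool, it says that the $2\times2$ matrix of path flows has determinant zero.

CLAIM 1. $z^*=z^{\mathbb U}(\tau_0)=n$.

Take $d_j=1$ and $\xi^j=0$ for every $j$. This flow has value $n$. The only pools used are the test pools and those of (4) or (5). In setting (a), their outflow ratios are $(t,1-t)$, $(2,3,3)/8$ and $(2,1,1)/4$, so $\tau_0=8$ works. Otherwise, take for $\tau_0$ a common denominator of the numbers $t$ and $t/(2-t)$, $t\in T$. ⋄

CLAIM 2. *The value $z_k$ is at least the right side of (3).*

Taking $d_1=1$, $\xi^1=0$ and all other $d_j=0$ gives value one at every level. If $\xi$ is a $k$-solution of $\Sigma$, take $d_j=1$ and $\xi^j=\xi$ for all $j$. All outflow vectors are $k$-admissible, (1) holds, and the value is $nx_1$. ⋄

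CLAIM 3. *The value $z_k$ is at most the right side of (3).*

Consider a flow at level $k$, and call $j$ *active* if $d_j>0$. With at most one active output, the value is at most one.

Otherwise, apply Lemma 2 to the test pools of two active outputs $j,j'$. The pools with $h=1$ give $d_j=d_{j'}$, and the remaining pools then give $\xi^j=\xi^{j'}$. Hence all active outputs share one pair $(d,\xi)$.

In setting (a), every output is active. If one were not, a pool for $\operatorname{split}(2,1,1)$ would have outflow $(2d,d,0)$, which is not admissible.

In every setting, each split or blend constraint thus has a pool all of whose outputs are active. It follows that $\xi$ is a $k$-solution of $\Sigma$, and the value is at most $nx_1$. ⋄ □

### 3.2. The Sets Defined by Split Systems

We use the theorem of Davis, Putnam, Robinson and Matiyasevich (DPRM; see Matiyasevich 1993): every c.e. subset of $\mathbb N^r$ is the projection of the zero set in some $\mathbb N^{r+s}$ of an integer polynomial. The same holds with $\mathbb Z$ in place of $\mathbb N$.

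PROPOSITION 2. *In each setting, every c.e. subset of $D^m$ is definable.*

*Proof.* Three conditions are available in every setting.

- The condition $x\in D$ is $\operatorname{split}(x,1-x)$.
- The condition $x>0$ says that $|w-1/(b+1)|\le x$ for some $w\in D$. This is because $D$ is dense and omits $1/(b+1)$.
- Write $f\mid g$ for $g/f\in R$. We use this only where $f$ is bounded below by a positive constant. If $C$ is a power of $b$ with $|g|\le Cf$ throughout, the condition is $\operatorname{split}(g+Cf,\,(b-1)Cf-g)$.

It suffices to define the following two relations.

**(S)** The graph of squaring on $D$.

**(Z)** A set $Z\subseteq D^2$ such that $(x,u)\in Z$ implies $u>0$ and $x/u\in\mathbb N$, and such that for every $N$ some $u$ satisfies $(0,u),(u,u),\dots,(Nu,u)\in Z$.

To see this, note that $2xy=b^2((x+y)/b)^2-x^2-y^2$. Thus (S) defines multiplication on $D$, and hence every polynomial equation in variables from $D$.

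Let $X\subseteq D^m$ be c.e. By DPRM, the set of $(Y,E)\in\mathbb N^{m+1}$ with $E\ge1$ and $Y/E\in X$ is described by an equation $F(Y,E,W)=0$ with natural witnesses $W$. A point $x\in D^m$ belongs to $X$ exactly when there are $u,e$ and vectors $y,w$ with

$$(e,u),(y_i,u),(w_i,u)\in Z,\qquad y_i=x_ie,\qquad u^{\deg F}F(y/u,e/u,w/u)=0 .$$

These conditions are definable. It remains to construct (S) and (Z).

**Setting (a).** By Lemma 3, the set $\Lambda=\{2^{-i}:i\ge1\}$ is defined by $u>0$ and $\operatorname{split}(1-2u,u,u)$.

CLAIM 4. *The relation $y=xu$, for $x\in[0,1]$ and $u\in\Lambda$, is definable.*

Put $s=2u+y$. Impose $0\le y\le u$ and $\operatorname{split}(2+x-2s,s,s)$. These hold when $y=xu$.

Conversely, Lemma 3 gives $s=2^{-i}(2+x)$. Since $2u\le s\le3u$ and $2\le2+x\le3$, the number $2^{-i}/u$ is a power of two in $[2/3,3/2]$. It equals one, so $y=xu$. ⋄

For $x\in D$ and $w\in\Lambda$, say that $w$ *resolves* $x$ if $(1+x)\mid(1-w)$.

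CLAIM 5. *If $w$ resolves $x$, then $x\in w\mathbb Z$. Any finitely many elements of $D$ are simultaneously resolved by arbitrarily small $w$.*

Every $w$ resolves $0$ and $1$, and both lie in $w\mathbb Z$. For any other $x$, write $1+x=N/2^a$ with $N$ odd and $N>2^a$. Then $w=2^{-s}$ resolves $x$ exactly when $N$ divides $2^s-1$. This forces $s>a$. It holds whenever $s$ is a multiple of the order of $2$ modulo $N$. ⋄

CLAIM 6. *Relation (S) is definable.*

For $x,z\in D$, require $z\le x$ and the existence of $w$ that resolves both numbers and satisfies

$$(1+w^2x)\mid(1-w^4z). \tag{7}$$

The products are available by repeated use of Claim 4. If $z=x^2$, the quotient in (7) is $1-w^2x\in R$, and a suitable $w$ exists by Claim 5.

Conversely, $x=0$ forces $z=0$, so assume $x>0$. The reduced denominator of $w^2x$ is at least $w^{-2}$. Hence $1+w^2x$ has an odd numerator $N>w^{-2}$. Subtracting $1-w^4x^2$ from the right side of (7) gives $(1+w^2x)\mid w^4(x^2-z)$.

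By Claim 5, $(x^2-z)/w^2$ is an integer. It is divisible by $N$ and has absolute value at most $w^{-2}$, so it is zero. ⋄

CLAIM 7. *The set $Z=\{(x,u):u\in\Lambda,\ x\in u\mathbb Z\cap[0,1)\}$ is definable.*

For $x\in D$ and $u\in\Lambda$, require some $w\le u$ that resolves $x$ and satisfies

$$\operatorname{split}(x,\ u-w/2,\ 1-x-u+w/2).$$

Write $u=2^{-i}$ and $w=2^{-s}$. If $(x,u)\in Z$, apply Lemma 3 with $N_1\subseteq\{1,\dots,i\}$ and $N_2=\{i+1,\dots,s+1\}$.

Conversely, the two binary expansions of $u-w/2$ both use all positions $i+1,\dots,s$ and some position beyond $s$. The set $N_1$ avoids the positions of $N_2$. Therefore $x$ is a multiple of $u$ plus a remainder in $[0,w)$. Since $x,u\in w\mathbb Z$, the remainder is zero. ⋄

This completes setting (a).

**Setting (b).** Let $V$ be the set of units of $R$ in $[1/2,3/4]$. It is defined by these bounds together with $1\mid u$ and $u\mid1$.

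For every positive integer $N$ coprime to $b$, some $u\in V$ has $1-u\in NR$. To find it, take distinct primes $p,p'$ dividing $b$ and $s\ge1$ with $p^s\equiv p'^s\equiv1\pmod N$. The group generated by $p^s$ and $p'^s$ is dense in $\mathbb R_{>0}$, since $\log p/\log p'$ is irrational. This is the only place where two primes are needed.

CLAIM 8. *The relation $y=xu$, for $x,y\in D$ and $u\in V$, is definable.*

Fix an integer $N>(2+\log_2N)^{2\omega}$. Impose

$$(x+i)\mid(y+iu),\qquad(y+iu)\mid(x+i),\qquad i=1,\dots,N.$$

These hold when $y=xu$. Conversely, they say that each $\rho_i=(y+iu)/(x+i)$ is a positive unit of $R$.

For a rational $t\ge0$ and a prime $p$, the numbers $\nu_p(t+i)$, $1\le i\le N$, take at most $2+\log_2N$ values. Indeed, they are all equal if $\nu_p(t)<0$. Otherwise they are nonnegative, and at most one exceeds $\log_2N$.

Apply this to $t=x$ and $t=y/u$. A positive unit is determined by its valuations at the primes dividing $b$, so the $\rho_i$ take fewer than $N$ values. Hence $\rho_i=\rho_j$ for some $i\ne j$. Cross-multiplying gives $(j-i)(y-xu)=0$. ⋄

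CLAIM 9. *Relation (S) is definable.*

For $t=A/B$ in lowest terms, let $H(t)=\max(|A|,|B|)$. Lemma 1 with the pairs $(1,i)$ gives a constant $\Delta$ such that

$$\max_{1\le i\le\omega+1}(t+i)^\flat\ \ge\ H(t)/\Delta\qquad\forall t\in R,\ t\ge0. \tag{8}$$

Fix an integer $K$ with $2^{K-4}>\Delta^5$. For $x,z\in D$, require $z\le x$ and the existence of $u\in V$ such that, with $w=u^K$ and for $1\le i\le\omega+1$,

$$(x+i)\mid(1-u),\qquad(z+i)\mid(1-u),\qquad(x+iw)\mid(z-i^2w^2). \tag{9}$$

Claim 8 provides $w$ and $w^2$. If $z=x^2$, choose $u\in V$ congruent to one modulo all the numbers $(x+i)^\flat$ and $(z+i)^\flat$. Then (9) holds.

Conversely, assume $x>0$, since $x=0$ forces $z=0$. Put $h=H(u)\ge2$. As $(1-u)^\flat\le h$, conditions (8) and (9) give $H(x),H(z)\le\Delta h$. If $z\ne x^2$, then $(x^2-z)^\flat\le(\Delta h)^3$.

On the other hand, $H(x/w)\ge H(w)/H(x)\ge h^{K-1}/\Delta$. By (8), some $i$ has

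$$(x+iw)^\flat=(x/w+i)^\flat\ \ge\ h^{K-1}/\Delta^2 .$$

By (9), this number divides $(x^2-z)^\flat$. Thus $h^{K-4}\le\Delta^5$, a contradiction. ⋄

**Setting (c).** For $x,y\in D$, the constraint $\operatorname{blend}(z,\,x-z;\ y-z,\,1-x-y+z)$ holds exactly when $z=xy$. Its determinant is $z-xy$, and its column sums are $y$ and $1-y$. This gives (S).

In settings (b) and (c), relation (Z) follows from (S) by Proposition 4 in Appendix A. □

*Proof of Theorem 1.* For part 1, Proposition 2 defines the set of pairs $(x_1,x_2)=(1,b^{-m})$ for which machine $m$ halts. Adding the equation $x_2=b^{-m}$ gives a system whose projection on $x_1$ is $\{1\}$ if machine $m$ halts, and is empty otherwise. Apply Proposition 1.

The added equation becomes $b^{-m}\sigma-x_2=0$. It involves only direct inputs and is the same at all outputs, so one specification expresses it. Its coefficient $b^{-m}$ is the only datum that depends on $m$.

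For part 2, monotonicity of $z_k$ lets us assume that $g$ is strictly increasing and $g(i)\ge i$. Apply Propositions 1 and 2 to

$$X=\{t_i:i\ge1\},\qquad t_i=1-b^{-i}-b^{-g(i)-1}.$$

Since $\sup X=1$, we have $z_k\to n$. The number $t_j$ belongs to $b^{-g(i)}\mathbb Z$ only if $j<i$. Hence (3) gives $z_{g(i)}\le\max\{1,n(1-b^{-i})\}=n(1-b^{-i})$.

For part 3, use the c.e. set $X=\{t\in D:t<\rho\}$. □

COROLLARY 1. *In each setting, no total computable function assigns to every instance a level $k$ such that $z_k>z^*/n$ whenever some level is exact.*

*Proof.* Solving the MILP at the assigned level for $\mathcal I_m$ would decide whether machine $m$ halts. □

REMARK 1. Part 3 lists all possible limits. For any instance with $z^*>0$, the values $z_k$ form a computable nondecreasing sequence in $[z^*/n,z^*]$, and $z^*$ is algebraic. Thus $\lim z_k/z^*$ is a left-c.e. number in $[1/n,1]$.

## 4. An Algorithm for Prime Power Bases

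We now show that out-degree three is necessary in setting (a), and that a second prime is necessary in setting (b).

THEOREM 2 **(Computing the Limit)**. *Consider linear instances with either a radix-$b$ sequence for a prime power $b$, or the asymmetric sequence and pool out-degree at most two. Then $\lim z_k$ is rational and can be computed from the instance. For rational $r$, one can decide whether some $z_k>r$, and whether some $z_k\ge r$.*

Here $R=\mathbb Z[1/p]$ for a prime $p$. The theorem follows from a statement about polytopes.

PROPOSITION 3. *Let $P$ be a rational polytope, and let $f_s,g_s$ be finitely many rational affine functions with $0\le g_s\le f_s$ on $P$. Let $X$ be the set of rational $x\in P$ such that $g_s(x)\in f_s(x)R$ for all $s$. The closure of $X$ is a finite union of rational polytopes, and these can be computed.*

*Proof.* We use induction on $\dim P$. Empty polytopes and points are immediate. After a rational change of coordinates, assume that $P$ is full-dimensional. Its facets are covered by induction.

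Delete the constraints with $g_s\equiv0$. The remaining $f_s$ and $g_s$ are positive on the interior of $P$. Homogenize, so that they become linear forms on the open cone $C\subset\mathbb R^d$ over this interior. A *solution* is now a rational $x\in C$ with $g_s(x)/f_s(x)\in R$ for all $s$.

For a nonzero rational linear form $f$, let $W_f$ be the smallest rational vector space of forms that contains $f$ and satisfies

$$f_s\in W_f\ \Longrightarrow\ g_s\in W_f. \tag{10}$$

Given an ordered basis $h_1,\dots,h_d$ of the space of forms, the *index* of $f$ is the least $k$ with $f\in\operatorname{span}(h_1,\dots,h_k)$. Call the basis *increasing* if

$$W_f\cap\operatorname{span}(h_1,\dots,h_{\operatorname{index}(f)})=\mathbb Qf \tag{11}$$

for each $f=f_s$. In that case (11) holds for every nonzero $f$, because $W_f=\mathbb Qf$ unless $f$ is proportional to some $f_s$.

Let $F$ consist of the forms $f_s$ and the coordinate forms. We examine the finitely many ordered bases drawn from $F$.

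CLAIM 10. *If none of these bases is increasing, all solutions lie in a computable finite union of rational hyperplanes.*

For $f=f_s$ and $g\in W_f$, we can compute a positive integer $c$ such that every solution satisfies

$$c\,g(x)/f(x)\in R,\qquad |g(x)/f(x)|\le c. \tag{12}$$

Such a constant exists for $g=f$. Its existence is preserved by rational linear combinations. It is also preserved by rule (10), because all the ratios $g_{s'}(x)/f_{s'}(x)$ lie in $D$.

For each basis, fix a form $f=f_s$ and a form $g\notin\mathbb Qf$ in the left side of (11). Given a solution $x$, sort $F$ by nondecreasing $p$-adic absolute value at $x$, and extract a basis greedily. For the pair $f,g$ fixed for this basis, we have $|h_k(x)|_p\le|f(x)|_p$ whenever $k\le\operatorname{index}(f)$. Hence $|g(x)/f(x)|_p$ is at most the largest $p$-adic absolute value of a coefficient of $g$ in this basis.

Only finitely many elements of $\mathbb Z[1/p]$ satisfy given real and $p$-adic bounds. By (12), $g(x)/f(x)$ therefore belongs to a computable finite set. Each value $\rho$ gives the hyperplane $g-\rho f=0$. ⋄

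In this case induction completes the proof. Suppose now that some basis is increasing, and use it as the coordinate system $x_1,\dots,x_d$. Call a form *monic* if its last nonzero coefficient is one. Compute a finite set $G$ of monic forms with these properties:

- It contains the monic multiple of every $f_s$ and $g_s$.
- For every $s$ and every index occurring in $W_{f_s}$, it contains a form of $W_{f_s}$ with that index.
- If distinct $g,g'\in G$ have the same index, it contains the monic multiple of $g-g'$.

The last operation lowers the index, so closing under it keeps $G$ finite.

Call a prime $\pi\ne p$ *bad* if $\pi\le|G|$, or if it divides the numerator or denominator of a nonzero coefficient of some $f_s$, some $g_s$, a form in $G$, or a difference of two forms in $G$. The other primes $\pi\ne p$ are *good*. A necessary condition for a solution is that, for each bad $\pi$,

$$\exists x\in\mathbb Q_\pi^d:\quad f_s(x)\ne0,\quad \nu_\pi(g_s(x))\ge\nu_\pi(f_s(x))\qquad\forall s. \tag{13}$$

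There are finitely many bad primes. The first-order theory of the valued field $\mathbb Q_\pi$ is decidable, uniformly in $\pi$ (Ax and Kochen 1965). Thus we can test (13).

CLAIM 11. *If (13) holds for all bad primes, the solutions are dense in $C$.*

The conditions in (13) are open and invariant under scaling. For each bad $\pi$, they can therefore be guaranteed by prescribing the coordinates of $x\in R^d$ modulo a power of $\pi$.

Fix an open box in $C$. We choose $x_1,\dots,x_d\in R$ in turn, inside the box and subject to these congruences. Let $G_k$ consist of the forms in $G$ of index at most $k$. After step $k$, all these forms will be nonzero at $x$. Moreover, every good prime $\pi$ dividing one of their values will have been assigned a form $f\in G$ and an integer $a\ge1$ such that

$$\nu_\pi(g(x))=\begin{cases}a&g\in W_f\\0&g\notin W_f\end{cases}\qquad\forall g\in G_k. \tag{14}$$

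Before step $k$, finitely many primes have been assigned. Consider one of them, with its $f$ and $a$.

If $W_f$ has no form of index $k$, prescribe $x_k$ modulo $\pi$ so that no form of index $k$ in $G$ vanishes modulo $\pi$. Each form excludes one residue, and $\pi>|G|$.

Otherwise, take $g_0\in G\cap W_f$ of index $k$ and require $g_0(x)\equiv0\pmod{\pi^a}$. Let $g\ne g_0$ be another form of index $k$ in $G$. Then $g-g_0$ is a $\pi$-adic unit times a form of $G_{k-1}$, and that form belongs to $W_f$ exactly when $g$ does. By (14) for $k-1$, the value $g(x)$ is a $\pi$-adic unit if $g\notin W_f$, and is divisible by $\pi^a$ if $g\in W_f$. Among the $\pi$ lifts of $x_k$ modulo $\pi^{a+1}$, each form has valuation above $a$ for at most one. Prescribe a lift for which none does.

By the Chinese remainder theorem, all congruences on $x_k$ together define a coset of a nonzero ideal of $R$. Such a coset is dense in $\mathbb R$. Choose $x_k$ in it and in the required interval, avoiding the zeros of the forms of index $k$ in $G$.

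Suppose that an unassigned good prime $\pi$ now divides $f(x)$, where $f\in G$ has index $k$. It divides no value from $G_{k-1}$. By closure under differences, it divides no other value from $G_k$ either. Assign to it $f$ and $a=\nu_\pi(f(x))$. By (11), $G_k\cap W_f=\{f\}$, so (14) holds.

After step $d$, conditions (10) and (14) give $\nu_\pi(g_s(x))\ge\nu_\pi(f_s(x))$ at every assigned prime. Both valuations are zero at the other good primes, and the congruences handle the bad primes. Hence $g_s(x)/f_s(x)\in R$ for all $s$. ⋄

Thus, when there is an increasing basis, we can decide between two outcomes: the closure of $X$ is $P$, or $X$ lies in the facets of $P$. □

*Proof of Theorem 2.* The feasible flows of a linear instance form a rational polytope $P$. Under either hypothesis, a flow is feasible at some level exactly when $y_{lj}\in(\sum_{j'}y_{lj'})R$ for all $l,j$. Each level has a rational optimal solution. Hence $\lim z_k$ is the maximum of the objective over the polytopes given by Proposition 3.

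Some $z_k$ exceeds $r$ exactly when this limit does. To decide whether some $z_k\ge r$, add this bound on the objective to $P$ and test whether $X$ is empty. □

## 5. Comments

For the asymmetric model with $n\ge3$, the factor $n$ of Dey and Gupte cannot be improved by any terminating rule for choosing $\tau$. This remains true if the rule is only required to succeed on linear instances that the model eventually solves exactly. The two models also differ sharply. Dey and Gupte observe that $\mathbb U(2^{\tau-1})$ contains $\mathbb A(\tau)$. In the opposite direction, matching the value of $\mathbb U(8)$ may be impossible, or may require a level with no computable bound.

The results have three limitations. First, they concern exact feasibility, and we make no claim about solutions accepted within a tolerance. Second, setting (b) needs the restriction to powers of $b$. A linear instance has a rational optimal flow, so $\mathbb U(\tau)$ is exact when $\tau$ is a common denominator of its outflow ratios. Third, Question 2 of Dey and Gupte asks about arbitrary MILP restrictions, whereas we treat refinement of their two models.

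Two problems are left open.

QUESTION 1. The network in Theorem 1(1) is fixed, but it inherits its size from a Diophantine description of the halting problem. How few specifications suffice for undecidability on linear instances?

QUESTION 2. In the cases of Theorem 2, the first exact level, when it exists, is bounded by a computable function of the input length. How fast must this function grow?

## Appendix A: Integers from Bounded Multiplication

PROPOSITION 4. *Let $b\ge2$. If multiplication on $D$ is definable, then so is $Z=\{(x,u)\in D^2:u>0,\ x/u\in\mathbb N\}$.*

*Proof.* Call a subset of $\mathbb Q^m$ *existential* if it is described by polynomial equations and conditions $x\in D$, using conjunction, disjunction and existential quantification over $\mathbb Q$. Strict and weak inequalities are existential, by inverses and the four-square theorem.

Every existential subset of $D^m$ is definable. Replace each condition $x\in D$ by $x=x'$ with a new variable ranging over $D$. Products and sums of squares then reduce the description to one polynomial equation, with variables in $D$ or $\mathbb Q$. Write each rational variable as $(\eta-\eta')/e$, with $\eta,\eta',e\in D$ and $e>0$, and clear denominators.

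It therefore suffices to show that $\mathbb N$ is existential. Fix a prime $p\mid b$ and put $\kappa(t)=\lfloor\log_pH(t)\rfloor$. We use two known facts.

1. For each prime $\pi$, the ring $\mathbb Z_{(\pi)}=\{x\in\mathbb Q:\nu_\pi(x)\ge0\}$ is Diophantine over $\mathbb Q$ (Robinson 1949; Shlapentokh 2007, chap. 4). Hence comparisons of valuations are existential. So is $\mathbb Z[1/p]\cap[-N,N]$ for fixed $N$, by intersecting finitely many translates of $D$ with the rings $\mathbb Z_{(\pi)}$ for $\pi\mid b$, $\pi\ne p$.
2. The rational points of the elliptic curve $y^2=x^3+2$ form an infinite cyclic group, generated by $Q=(-1,1)$ (see Garcia-Fritz et al. 2023, §4.1). By the theory of the canonical height (Silverman 2009, Theorem VIII.9.3), there are $c>0$ and an integer $C\ge1$ with $|\kappa(x(mQ))-cm^2|\le C$ for all $m\ne0$.

CLAIM 12. *The relation $\nu_p(w)=-\kappa(t)$ is existential.*

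It holds exactly when there are $a,a',r,r'\in\mathbb Z[1/p]$, of absolute value at most $p^2+1$, with

$$a=ta',\quad a'>0,\quad1\le\max(|a|,a')<p,\quad ra+r'a'=1,\quad\nu_p(w)=\min(\nu_p(a),\nu_p(a')).$$

To verify this, write $t=A/B$ in lowest terms with $B>0$. The conditions give $(a,a')=\mu(A,B)$, where $\mu>0$ lies in $\mathbb Z[1/p]$ by coprimality. The equation $ra+r'a'=1$ makes $\mu$ a unit. The size condition then gives $\mu=p^{-\kappa(t)}$, so the minimum valuation is $-\kappa(t)$.

Conversely, take this $\mu$ and any $r,r'\in\mathbb Z[1/p]$ with $ra+r'a'=1$. If $a'\ge1$, add an integer multiple of $(a',-a)$ to $(r,r')$ so that $0\le r<p$. Then $|r'|\le1+p^2$. The case $|a|\ge1$ is symmetric. ⋄

Choose an integer $M\ge1$ with $cM^2>10C$. Put $Q_m=mMQ$ and $\kappa_m=\kappa(x(Q_m))$, encoding the identity $Q_0$ by the pair $(0,0)$. By the formulas for the group law, the set $\{Q_m:m\in\mathbb Z\}$ and addition of indices are existential. The height estimate gives

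$$r=m^2\iff|\kappa_{r+1}-\kappa_r-2\kappa_m-\kappa_1|\le5C,$$

because the expression inside the absolute value is within $5C$ of $2cM^2(r-m^2)$.

By Claim 12, squaring of indices is existential, and so is their multiplication. By DPRM, every c.e. relation on indices gives an existential relation on points. In particular, the following set is existential:

$$\Lambda=\big\{u\in\mathbb Z[1/p]\cap(0,1]:\ \exists m\ne0\ \exists r,\quad u\le y(Q_m)<2p^{-\kappa_r},\quad\nu_p(u)\ge-\kappa_r\big\}.$$

For $u\in\Lambda$, the number $up^{\kappa_r}$ is a positive integer below two, so $u=p^{-\kappa_r}$.

Conversely, the real points of the curve form a circle group, in which the multiples of $Q_1$ are dense. The values $y(Q_m)$ are therefore dense in $\mathbb R$, and every $p^{-\kappa_r}$ belongs to $\Lambda$. Thus $\Lambda$ consists of powers of $1/p$ and has arbitrarily small elements. Consequently

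$$\mathbb N=\mathbb Z_{(p)}\cap\{x/u:\ x\in\mathbb Z[1/p]\cap[0,1],\ u\in\Lambda\}$$

is existential. □
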